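# Limits of structural shrinkage for spectral matrices with weak latent factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Structural shrinkage combines the averaged periodogram of a $p$-variate series of length $T$ with a static factor model fitted in the time domain. We ask how much more the factor structure can deliver. Our series are Gaussian. They consist of standard white noise and a bounded number of independent latent factors, with well-conditioned loadings and bounded spectra of known smoothness $s\ge 1/2$. For $p\le T\le p^{2s+1}$, three powers of $p/T$ govern the worst-case mean integrated squared error. Structural shrinkage, with loadings computed from the sample covariance and any large non-random span, has exponent at most $(2s+1)/(2s+2)$. A convex program of polynomial size attains $(4s+1)/(4s+2)$ without knowing the number of factors. The minimax exponent is one. For $D\le\min\{p/\log T,(T/p)^{1/(2s)}\}$, polynomial estimators of degree $D$ improve on the middle rate by a factor of order at most $D^{s/(2s+1)}$, and a program with $T^{O(D)}$ constraints achieves this factor. If the number of factors is unrestricted and their total spectrum is bounded and smooth, the middle rate is the exact order of the squared detection boundary among all tests.

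## 1. Introduction

The averaged periodogram is the standard nonparametric estimator of a spectral density matrix, but its variance grows with the square of the dimension. Factor structure is a natural remedy. Böhm and von Sachs (2008), adapting Ledoit and Wolf (2003), shrink the averaged periodogram linearly towards a one-factor model with white idiosyncratic noise. The loadings do not depend on frequency, so they are estimated from all $T$ observations by regression on a 'market' series. When no external series is available, the cross-sectional average or the first principal component takes this role. Their theory keeps $p$ fixed, and they point to growing dimension and latent factors as extensions.

We study these extensions for Gaussian data with known noise covariance and independent static factors. The factors are weak, meaning that their spectra stay bounded as $p$ grows (Onatski, 2012). For Lipschitz spectra, a bounded number of well-conditioned loadings and $p\le T\le p^3$, we obtain the following orders for the worst-case mean integrated squared error (MISE).

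| Estimator | MISE |
|---|---|
| Structural shrinkage, loadings from the sample covariance, large non-random span | at least $(p/T)^{3/4}$ |
| Any polynomial of bounded degree in the data | at least $(p/T)^{5/6}$ |
| Our convex program of polynomial size | at most $(p/T)^{5/6}$ |
| Best of all estimators | exactly $p/T$ |

Our estimator uses the same two ingredients as structural shrinkage, namely local averages of the periodogram and the sample covariance. It looks for a single small subspace that explains both. A factor missed by this subspace must be small at each frequency and small on average. Since spectra are nonnegative, these two bounds multiply, which produces the exponent $5/6$. Conversely, a factor that is active in about $\sqrt H$ out of $H$ frequency bands can hide from both ingredients. We show that it hides from every polynomial of low degree.

Other structured estimators rely on dynamic principal components (Forni, Hallin, Lippi and Reichlin, 2000), lagged autocovariances (Lam, Yao and Bathia, 2011), or a low rank plus sparse decomposition at each frequency (Barigozzi and Farnè, 2021). The two terms of our minimax rate are separately familiar from spiked covariance matrices (Cai, Ma and Wu, 2015) and scalar spectra (Efromovich and Pinsker, 1982). To our knowledge, the intermediate rate and its trade-off with computation are new.

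Bounds for polynomials are a standard form of evidence for computational hardness (Hopkins, 2018; Kunisky, Wein and Bandeira, 2019; Schramm and Wein, 2022). They do not prove hardness for all efficient algorithms, and we make no such claim. The closest earlier gaps concern multi-layer networks with unknown layer signs (Lei, Zhang and Zhu, 2023) and tensors with planted supports (Luo and Zhang, 2022). In our problem all 'layers' have the same sign, and their number is set by the smoothness. We borrow the search over small subsets from Ding, Kunisky, Wein and Bandeira (2019), and the form of our constraints from Candès and Tao (2007). The testing bound uses the mixture method described by Ingster and Suslina (2003).

Section 2 fixes notation. Section 3 treats in turn structural shrinkage, the new estimator, the lower bounds and the case of arbitrarily many factors. Section 4 concludes, and the proofs are collected in the appendix.

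## 2. Multivariate spectral analysis

Let $X=(X_1,\dots,X_T)$ be the $p\times T$ matrix of observations from a real, centered, stationary Gaussian series. We write $d\mu=d\omega/2\pi$ on $[-\pi,\pi]$ and normalize the spectrum $f$ so that $\mathrm E X_{t+h}X_t^\top=\int f(\omega)e^{ih\omega}d\mu$. The Euclidean norm is $|\cdot|$. For matrix functions we put $\|A\|^2=\int\|A(\omega)\|_F^2\,d\mu$, so that the MISE is $\mathrm E\|\hat f-f\|^2$.

With $d_T(\omega)=T^{-1/2}\sum_tX_te^{-i\omega t}$, the periodogram and the sample autocovariances are related by
$$I_T(\omega)=d_T(\omega)d_T(\omega)^*=\sum_{|h|<T}\hat\Gamma(h)e^{-ih\omega}.$$
The averaged periodogram with odd span $m\le T$ is
$$\hat f^0(\omega)=\frac1m\sum_{|k|\le (m-1)/2}I_T(\omega+2\pi k/T)=\frac1m X\Pi_\omega X^\top, \tag{1}$$
where $\Pi_\omega$ is a complex orthogonal projection of rank $m$.

For a real even function $\phi$, let $\mathcal T(\phi)$ be the $T\times T$ matrix with entries $\int\phi\, e^{i(t-u)\omega}d\mu$. It is positive semidefinite if $\phi\ge0$, its trace is $T\int\phi\,d\mu$, and
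$$\int\phi I_T\,d\mu=\frac{X\mathcal T(\phi)X^\top}{T},\qquad \|\mathcal T(\phi)\|_{op}\le\sup|\phi|,\qquad\|\mathcal T(\phi)\|_F^2\le T\int\phi^2d\mu. \tag{2}$$

We also average over $H$ disjoint bands $\Omega_k=\{\omega:(k-1)\pi/H\le|\omega|<k\pi/H\}$. This gives the real symmetric matrices
$$S_k=H\int_{\Omega_k}I_T\,d\mu-\mathrm{Id},\qquad k=1,\dots,H.$$

## 3. Theoretical framework

### 3.1. Setup and assumptions

*Assumption 3.1.* We have $X_t=\sum_j b_jF_{jt}+\epsilon_t$, with finitely many unit vectors $b_j\in\mathbb R^p$. The $\epsilon_t$ are i.i.d. $\mathcal N(0,\mathrm{Id})$. The factors are unobserved, centered, stationary Gaussian series with spectra $g_j$, independent of each other and of the noise. Thus
$$f=\mathrm{Id}+A,\qquad A(\omega)=\sum_jg_j(\omega)b_jb_j^\top .$$

This is the type of model simulated by Böhm and von Sachs (2008), with unit noise variances.

*Assumption 3.2.* The numbers $s\ge1/2$, $L\ge1$ and $q\ge 1$ are fixed, $\log T\le p\le T$, and $T$ is sufficiently large.

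Both assumptions hold throughout. Positive constants $c,C$ depend only on $s,L,q$ and may change from line to line.

Let $\ell$ be the largest integer strictly below $s$. We denote by $\mathcal G$ the class of even $2\pi$-periodic functions with
$$0\le g\le L,\qquad |g^{(\ell)}(\omega)-g^{(\ell)}(\lambda)|\le L|\omega-\lambda|^{s-\ell}.$$
The class $\mathcal F_q$ consists of the spectra with at most $q$ factors such that all $g_j\in\mathcal G$ and the Gram matrix of the $b_j$ has eigenvalues in $[1/L,L]$. Expectation under $f=\mathrm{Id}$ is denoted by $\mathrm E_0$.

Our rates are
$$r=\max\Big\{\frac pT,\;T^{-\frac{2s}{2s+1}}\Big\},\qquad \rho_D=\Big(\frac pT\Big)^{\frac{4s+1}{4s+2}}D^{-\frac{s}{2s+1}} .$$
With $H_D=(DT/p)^{1/(2s+1)}$,
$$\rho_D=\frac pT\sqrt{\frac{H_D}D}=H_D^{-s}\sqrt{\frac pT}=H_D^{-2s}\sqrt{\frac D{H_D}}. \tag{3}$$
For $1\le D\le(T/p)^{1/(2s)}$ we have $D\le H_D\le T/p$. At the upper end of this range, $\rho_D=p/T$.

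### 3.2. Lower bound for structural shrinkage

Consider any estimator of the form
$$\hat f^+(\omega)=\zeta(\omega)\big\{\hat g(\omega)\hat b\hat b^\top+\hat\Delta\big\}+(1-\zeta(\omega))\hat f^0(\omega), \tag{4}$$
where $\hat\Delta$ is diagonal and $\hat b$ is a measurable function of $\hat\Gamma(0)$. Regression on a market series $v^\top X_t$ gives $\hat b=\hat\Gamma(0)v/v^\top\hat\Gamma(0)v$. Hence both the cross-sectional average and the first principal component are covered. The quantities $\zeta,\hat g,\hat\Delta$ may depend on all the data and even on the true spectrum.

*Theorem 3.1.* Let $T\le p^{2s+3}$, and let the non-random span $m$ exceed a sufficiently large constant. Then every estimator (4) satisfies
$$\sup_{f\in\mathcal F_1}\mathrm E\|\hat f^+-f\|^2\ge c\,(p/T)^{\frac{2s+1}{2s+2}} .$$

*Proof.* See A.1. □

The bound applies to oracle and data driven intensities alike, and it holds even though a one-factor model is true.

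### 3.3. Data driven estimation

For integers $1\le D\le H\le T$, put
$$\mathcal W=\{w\in\{0,1,2,\dots\}^H:|w|^2\le D\}\cup\{(1,\dots,1)\},\qquad S_w=\sum_kw_kS_k,$$
$$x=p+D\log(2eH/D),\qquad\kappa=C_0\sqrt{xH/T},$$
where $C_0$ is a sufficiently large constant depending only on $L$. Let $P$ be the unique real symmetric solution of
$$\text{minimize }\|P\|_F\quad\text{subject to}\quad0\preceq P\preceq\mathrm{Id},\quad\|(\mathrm{Id}-P)S_w\|_{op}\le\kappa|w|\ \ (w\in\mathcal W). \tag{5}$$
This program is convex, and $P=\mathrm{Id}$ is feasible. It has at most $(H+1)^D+1$ norm constraints. For $D=1$ there is one for each band and one for the sample covariance.

With $J=\lceil r^{-1/(2s)}\rceil$, our estimator is
$$\hat f_{D,H}(\omega)=\mathrm{Id}+\big(P\tilde A(\omega)P\big)_+,\qquad\tilde A(\omega)=\sum_{|h|\le J}\hat\Gamma(h)e^{-ih\omega}-\mathrm{Id}, \tag{6}$$
where $(\cdot)_+$ replaces negative eigenvalues by zero. It does not use $q$, and its inverse has operator norm at most one.

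The analysis rests on two lemmata. Let $\Phi_T(u)=\sin^2(Tu/2)/\{T\sin^2(u/2)\}$ be the Fejér kernel. Put $g^{[k]}=H\int_{\Omega_k}\Phi_T*g\,d\mu$, with convolution taken with respect to $\mu$. Then $\mathrm ES_k=\sum_jg_j^{[k]}b_jb_j^\top$.

*Lemma 3.2.* For $g\in\mathcal G$ and $H\le T$,
$$H\int_{\Omega_k}g\,d\mu\le5g^{[k]},\qquad\sup_{\Omega_k}g\le C(g^{[k]}+H^{-s}).$$

*Lemma 3.3.* If $y\in[0,\infty)^H$ satisfies $\langle w,y\rangle\le|w|$ for all $w\in\mathcal W$, then $\sum_ky_k\le\sqrt H$ and $|y|^2\le5\sqrt{H/D}$.

*Proof.* Both lemmata are proved in A.2. □

*Theorem 3.4.*

(a) If $1\le D\le\min\{p/\log T,(T/p)^{1/(2s)}\}$ and $H=\lceil H_D\rceil$, then
$$\sup_{f\in\mathcal F_q}\mathrm E\|\hat f_{D,H}-f\|^2\le C(\rho_D+r).$$

(b) If $D=H=J$, the same supremum is at most $Cr$.

*Proof.* See A.3. □

### 3.4. Lower bounds for general and polynomial estimators

An estimator has *degree at most $D$* if its entries are polynomials of degree at most $D$ in the observations, with coefficients that are square integrable functions of $\omega$.

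*Theorem 3.5.*

(a) Every estimator satisfies $\sup_{f\in\mathcal F_1}\mathrm E\|\hat f-f\|^2\ge cr$.

(b) For each integer $1\le D\le(T/p)^{1/(2s)}$ there are $\lambda^2\ge c\rho_D$ and a prior $\pi$ on $\{f\in\mathcal F_1:\|A\|=\lambda\}$ with the following properties. Every real polynomial $\varphi(X)$ of degree at most $D$ satisfies
$$(\mathrm E_\pi\varphi-\mathrm E_0\varphi)^2\le\mathrm{Var}_0\,\varphi . \tag{7}$$
Every estimator of degree at most $D$ satisfies
$$\mathrm E_0\|\hat f-\mathrm{Id}\|^2\ge p\lambda^2/32\qquad\text{or}\qquad\mathrm E_\pi\|\hat f-f\|^2\ge\lambda^2/2 . \tag{8}$$
In particular, its maximal MISE over $\mathcal F_1$ is at least $c(\rho_D+r)$.

*Proof.* See A.4. □

Thus $r$ is the minimax rate, and $\rho_1/r\to\infty$ exactly when $p\ll T\ll p^{4s+1}$. The polynomials in (b) may be tailored to the prior, so the obstacle is not ignorance of the smoothness, strength or number of factors.

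In the range of theorem 3.4(a), the two bounds agree without logarithmic loss. The estimator (6) is not itself a polynomial. The agreement is in the customary sense that compares degree $D$ with programs of size $T^{O(D)}$.

### 3.5. An unrestricted number of factors

One aim of structural shrinkage is to avoid any assumption on the number of factors. Let $\mathcal F_\infty$ contain all spectra of assumption 3.1, with any number of factors and any loadings, such that $\operatorname{tr}(MA(\cdot))\in\mathcal G$ for every real positive semidefinite $M$ with $\|M\|_F=1$. Note that $\mathcal F_1\subset\mathcal F_\infty$. On this class the rate $\rho_1$ limits all procedures.

*Theorem 3.6.* Consider testing $f=\mathrm{Id}$ against $\{f\in\mathcal F_\infty:\|A\|^2\ge\gamma\}$. For each $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$, depending only on $\alpha,s,L$, such that the following holds.

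(a) If $\gamma\le c_\alpha\rho_1$, the type I error and the maximal type II error of any test sum to at least $1-\alpha$.

(b) If $\gamma\ge C_\alpha\rho_1$, a test that thresholds two polynomials, of degrees two and four, makes this sum at most $\alpha$.

*Proof.* See A.5. □

Adding an independent market component with known law cannot increase the information in the data. Part (a) therefore also bounds the misspecification that can be detected in a fully specified one-factor target. Part (b) shows that, for bounded $D\ge4$, the signal size in (7) has the right order.

## 4. Conclusions

Frequency-independent loadings allow the dimension to enter the MISE only through the parametric term $p/T$. For weak latent factors, shrinkage towards a target fitted from the sample covariance falls short of this by a power of $T/p$, in the range of theorem 3.1. Combining local and global information through a subspace recovers part of the loss. Polynomials of bounded degree recover no more, and the rest can be traded against computation at an explicit rate.

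Our upper bounds assume Gaussian data, independent factors, known noise covariance and known $s$ and $L$. We have not treated adaptation to these quantities. It also remains open whether $\rho_1$ limits every polynomial-time estimator on $\mathcal F_1$.

## Appendix A: Proofs

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$, with $c_\psi=\int\psi^2>0$. For given $H$, put
$$\psi_k(\omega)=\psi(H|\omega|/\pi-k+1),\qquad a=\delta H^{-s},$$
where $\delta>0$ is a sufficiently small constant. Then $\int\psi_kd\mu\le1/H$ and $\int\psi_k^2d\mu=c_\psi/H$. Moreover, $a\sum_k\theta_k\psi_k\in\mathcal G$ for all $\theta\in[0,1]^H$.

A *sign vector* in $\mathbb R^p$ is uniform on $\{\pm p^{-1/2}\}^p$. For a sign vector $b$ and a unit vector $v$, comparison with Gaussian moments gives
$$\mathrm E\langle b,v\rangle^{2d}\le\frac{(2d-1)!!}{p^d},\qquad\mathrm Ee^{t\langle b,v\rangle}\le e^{t^2/2p},\qquad\mathrm Ee^{t\langle b,v\rangle^2}\le\Big(1-\frac{2t}p\Big)^{-1/2}, \tag{9}$$
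the last for $0\le t<p/2$. A prime denotes an independent copy. For a $p\times T$ matrix $\Theta$, let $\Lambda_\Theta=\exp(\langle\Theta,X\rangle-\|\Theta\|_F^2/2)$ be the likelihood ratio of $\Theta$ plus noise against pure noise.

### A.1. Proof of theorem 3.1

Take $H=\lceil(T/p)^{1/(2s+2)}\rceil$, $g=a\psi_1$ and a sign vector $b$. Then $X=bF^\top+\mathcal E$, where $F\sim\mathcal N(0,\mathcal T(g))$ and $\mathcal E$ is the noise matrix.

*Step 1: the sample covariance does not reveal $b$.* Let $\hat v$ be a unit vector depending only on $XX^\top$. Since $\mathrm E|F|^2\le Ta/H\le\delta\sqrt{pT}$, we have $\tau:=|F|^2\le\sqrt{pT}/4$ with probability at least $1-4\delta$. Condition on such an $F$.

By rotation invariance of $\mathcal E$, the law of $(b,XX^\top)$ is unchanged if $F$ is replaced by $\sqrt\tau z$, with $z$ an independent sign vector in $\mathbb R^T$. Lemma A.2, two applications of Cauchy–Schwarz and (9) give
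$$\begin{aligned}\mathrm E(\langle\hat v,b\rangle^2\mid F)&=\mathrm E_0\operatorname{tr}\big(\hat v\hat v^\top\,\mathrm E_{b,z}[bb^\top\Lambda_{\sqrt\tau bz^\top}]\big)\\&\le\big(\mathrm E[\langle b,b'\rangle^2e^{\tau\langle b,b'\rangle\langle z,z'\rangle}]\big)^{1/2}\le\Big\{\frac3{p^2}\Big(1-\frac{4\tau^2}{pT}\Big)^{-1/2}\Big\}^{1/4}.\end{aligned}$$
Hence $\langle\hat v,b\rangle^2\le1/6$ with probability at least $1-4\delta-Cp^{-1/2}$.

*Step 2: an off-diagonal block of $\hat f^0$ is far from rank one.* Split the coordinates into blocks of sizes $p_1=\lfloor p/2\rfloor$ and $p_2=p-p_1$, indicated by superscripts. Fix $\omega$ and $b$, and let $W$ be the $(1,2)$ block of $\hat f^0(\omega)$.

The term $\mathcal E^{(1)}\Pi_\omega\mathcal E^{(2)\top}/m$ is orthogonal in $L_2$ to the other terms of $W$. Therefore $\mathrm E\|W\|_F^2\ge p_1p_2/m\ge p^2/(5m)$. Gaussian polynomials of degree at most two satisfy $\mathrm E\varphi^4\le81(\mathrm E\varphi^2)^2$, so Minkowski's inequality gives $\mathrm E\|W\|_F^4\le81(\mathrm E\|W\|_F^2)^2$. By the Paley–Zygmund inequality, $\|W\|_F^2\ge p^2/(10m)$ with probability at least $1/324$.

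On the other hand,
$$\|\mathrm EW\|_{op}\le\frac{\operatorname{tr}(\Pi_\omega\mathcal T(g))}m\le\min\Big\{a,\frac{Ta}{mH}\Big\}.$$
Since $T\le p^{2s+3}$, this implies $\|\mathrm EW\|_{op}^2\le a^2T/(mH)\le\delta^2p^2/m$. Apply lemma A.1 to the real and imaginary parts of $\Pi_\omega$. With probability at least $1-2e^{-p}$,
$$\|W\|_{op}^2\le\frac{p^2}m\Big(2\delta^2+\frac Cp+\frac Cm\Big).$$
For small $\delta$ and large $p,m$, we conclude that $\|W\|_F^2\ge3\|W\|_{op}^2>0$ with probability at least $1/400$.

*Step 3: no intensity helps.* Let $\hat v$ be the unit vector supported on the first block and parallel to $\hat b^{(1)}$, with a fixed choice if $\hat b^{(1)}=0$. Let $R$ project the first block onto the orthogonal complement of $\hat v$. Multiplying the $(1,2)$ block of $\hat f^+(\omega)-f(\omega)$ by $R$ removes the target and leaves
$$(1-\zeta(\omega))RW-Z,\qquad Z=g(\omega)Rb^{(1)}b^{(2)\top}.$$

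On the event of step 2,
$$\|RW\|_F^2\ge\|W\|_F^2-\|W\|_{op}^2\ge2\|RW\|_{op}^2.$$
As $Z$ has rank at most one, $|\langle RW,Z\rangle|\le\|RW\|_{op}\|Z\|_F$. Thus every scalar multiple of $RW$ has squared distance at least $\|Z\|_F^2/2$ from $Z$.

On the event of step 1, $\|Z\|_F^2\ge g(\omega)^2/18$, because both blocks of $b$ have squared norm at least $1/3$. The two events hold together with probability at least $c$. Integrating over $\omega$, the MISE averaged over $b$ is at least $c\int g^2d\mu\ge cH^{-2s-1}$. □

### A.2. Proofs of lemmata 3.2 and 3.3

*Lemma 3.2.* We have $\Phi_T\ge0$, and $\Phi_T(u)\ge4T/\pi^2$ for $|u|\le\pi/T$. Each half of $\Omega_k$ has length at least $\pi/T$, so $\Phi_T*1_{\Omega_k}\ge2/\pi^2$ on $\Omega_k$. Since $g^{[k]}=H\int g\,(\Phi_T*1_{\Omega_k})\,d\mu$ and $g\ge0$, the first claim follows.

On the positive half of $\Omega_k$, the function $g$ is within $CH^{-s}$ of a polynomial $u$ of degree at most $\ell$. By equivalence of norms and rescaling, $\sup|u|$ is at most $C$ times the mean of $|u|$ on that interval. As $|g|=g$, this mean is at most $5g^{[k]}+CH^{-s}$. Evenness completes the proof. □

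*Lemma 3.3.* The first claim is the constraint for $w=(1,\dots,1)$. For the second, put $t=3/\sqrt D$ and $w_k=\lfloor y_k/t\rfloor$. Any integer vector $0\le v\le w$ with $|v|^2\le D$ satisfies $t|v|^2\le\langle v,y\rangle\le|v|$. Hence $|v|\le1/t=\sqrt D/3$.

Suppose $|w|^2>D$, and go from $0$ to $w$ by unit increments. The first step has norm one, and each later step at most doubles the norm. Some intermediate $v$ then has $\sqrt D/2<|v|\le\sqrt D$, a contradiction.

So $w\in\mathcal W$ and $|w|\le1/t$. If $y_k\ge t$, then $y_k\le2tw_k$. Therefore
$$|y|^2\le2t\langle w,y\rangle+t\sum_ky_k\le2+3\sqrt{H/D}\le 5\sqrt{H/D}.\qquad\square$$

### A.3. Proof of theorem 3.4

Since $s\ge1/2$, we have $J\le T$ and $J\le2\min\{rT,1/r\}$. In case (a), $x\le3p$ and $H\le2T/p$. In case (b), $x\le5rT$. In both cases $xH\le10T$.

*Step 1: the noise.* We have $|\mathcal W|\le\binom{H+D}D+1\le e^x$. The function $\phi=H\sum_kw_k1_{\Omega_k}$ satisfies $\int\phi^2d\mu=H|w|^2$ and $\sup\phi\le H|w|$. By (2) and lemma A.1 at level $21x$, outside an event of probability at most $T^{-20}$,
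$$\|S_w-\mathrm ES_w\|_{op}\le\kappa|w|\qquad\text{for all }w\in\mathcal W. \tag{10}$$

Put $\Xi_h=\hat\Gamma(h)-\mathrm E\hat\Gamma(h)$. For a unit vector $z\in\mathbb R^{2J+1}$ we have $\sum_hz_h\hat\Gamma(h)=XM_zX^\top/T$, with $\|M_z\|_F\le\sqrt T$ and $\|M_z\|_{op}\le\sqrt{2J+1}$. Apply lemma A.1 at level $C(p+J)$ on a $1/2$-net of at most $5^{2J+1}$ points. Outside an event of probability at most $T^{-20}$,
$$\sup_{|z|=1}\Big\|\sum_{|h|\le J}z_h\Xi_h\Big\|_{op}^2\le C\Big\{\frac{p+J}T+\frac{(p+J)^2J}{T^2}\Big\}\le Cr. \tag{11}$$

We always have $\|\hat f_{D,H}-\mathrm{Id}\|\le\|\tilde A\|\le\sqrt{2J+1}\,\|X\|_F^2/T+\sqrt p$. The fourth moment of this bound is at most $CT^6$. By Cauchy–Schwarz, the two exceptional events contribute at most $CT^{-7}$ to the MISE. From now on assume (10) and (11).

*Step 2: the part of the signal that $P$ misses.* By (10), the projection onto the span of the $b_j$ is feasible in (5). Hence $\|P\|_F^2\le q$. With $Q=\mathrm{Id}-P$, the constraints and (10) give $\|Q\,\mathrm ES_w\|_{op}\le2\kappa|w|$.

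Fix $j$. The Gram condition provides a vector $b_j^\sharp$ with $|b_j^\sharp|\le\sqrt L$ and $\langle b_l,b_j^\sharp\rangle=1_{\{l=j\}}$. Applying $Q\,\mathrm ES_w$ to it yields
$$|Qb_j|\sum_kw_kg_j^{[k]}\le2\sqrt L\,\kappa|w|.$$
Lemma 3.3 therefore applies to $y_k=|Qb_j|g_j^{[k]}/(2\sqrt L\kappa)$. Using lemma 3.2 and $|Qb_j|\le1$,
$$\begin{aligned}|Qb_j|^2\int g_j^2d\mu&\le\frac CH\sum_k|Qb_j|^2g_j^{[k]}\big(g_j^{[k]}+H^{-s}\big)\\&\le\frac CH\Big(\kappa^2|y|^2+H^{-s}\kappa\sum_ky_k\Big)\le C\Big(\frac xT\sqrt{\frac HD}+H^{-s}\sqrt{\frac xT}\Big).\end{aligned}$$
This is at most $C\rho_D$ in case (a), by (3), and at most $Cr$ in case (b). Since $A-PAP=QA+PAQ$, the same bounds hold for $\|A-PAP\|^2$.

*Step 3: smoothing.* Let $(\nu_i,u_i)$ be the eigenpairs of $P$. By Parseval's identity and (11),
$$\|P(\tilde A-\mathrm E\tilde A)P\|^2=\sum_{i,l}\nu_i^2\nu_l^2\sum_{|h|\le J}(u_i^\top\Xi_hu_l)^2\le Cq^2r.$$
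By Jackson's theorem, each $g_j$ is uniformly within $CJ^{-s}$ of a trigonometric polynomial of degree $J$. For $|h|\le J$, the Fourier coefficients of $\mathrm E\tilde A$ are those of $A$ multiplied by $1-|h|/T$. Hence
$$\|\mathrm E\tilde A-A\|^2\le C(J^{-2s}+J^2/T^2)\le Cr.$$
Together with step 2, this bounds $\|P\tilde AP-A\|^2$ as claimed. Taking the positive part cannot increase the error, because $A(\omega)\succeq0$. □

### A.4. Proof of theorem 3.5

*Part (a).* For Gaussian covariances $\Sigma_1,\Sigma_2\succeq\mathrm{Id}$, the symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}\{\Sigma_1^{-1}(\Sigma_1-\Sigma_2)\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\}\le\tfrac12\|\Sigma_1-\Sigma_2\|_F^2 .$$
In our model this is at most $T\|f_1-f_2\|^2/2$.

First take $g\equiv\delta\sqrt{p/T}$ and $e^{cp}$ unit loadings whose pairwise inner products are at most $1/2$ in modulus. Squared distances are of order $\delta^2p/T$, and divergences are at most $\delta^2p$.

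Next fix the loading and take $H=\lceil T^{1/(2s+1)}\rceil$. Let $g=a\sum_k\theta_k\psi_k$, where $\theta$ ranges over at least $2^{H/8}$ binary vectors at mutual Hamming distance at least $H/8$. Squared distances are of order $a^2$, and divergences are at most $Ta^2\le\delta^2H$.

For small $\delta$, Fano's inequality applied to these two families gives the two terms of $r$ (Tsybakov, 2009, chapter 2).

*Part (b), the prior.* Put $M=\lceil\sqrt{H_D/D}\rceil$, $K=DM$, $H=KM$ and $n=T/H$. Then
$$H_D\le H\le4H_D,\qquad n\ge1/4,\qquad a^2Dn/p\le\delta^2. \tag{12}$$
Divide the bands into $K$ groups of size $M$. Draw $k_j$ uniformly from group $j$, independently over $j$. Let $g=a\sum_j\psi_{k_j}$ and $A=g\,bb^\top$, with an independent sign vector $b$. By (3),
$$\lambda^2:=\|A\|^2=c_\psi a^2/M\ge c\rho_D.$$

*Overlap of two draws.* The numbers $c_{kl}=\operatorname{tr}\{\mathcal T(\psi_k)\mathcal T(\psi_l)\}$ account for all leakage between bands. They are symmetric and nonnegative, and (2) gives $\sum_lc_{kl}\le\operatorname{tr}\mathcal T(\psi_k)\le n$.

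Condition on the primed draw and put $Z_j=\sum_lc_{k_jk'_l}$. The $Z_j$ are then independent, and
$$0\le Z_j\le n,\qquad\sum_j\mathrm EZ_j\le Kn/M=Dn. \tag{13}$$
Their sum $V$ satisfies $\operatorname{tr}\{\mathcal T(g)\mathcal T(g')\}=a^2V$. For $u\ge0$, independence gives $\mathrm EZ_j(V+u)^{d-1}\le\mathrm EZ_j\,\mathrm E(V+u+n)^{d-1}$. Summing over $j$,
$$\mathrm E(V+u)^d\le(u+Dn)\,\mathrm E(V+u+n)^{d-1}.$$
By induction,
$$\mathrm E(V+u)^d\le(u+Dn+dn)^d. \tag{14}$$

Let $Y=z^\top Nz$, with $z$ standard Gaussian and $N\succeq0$. Integration by parts gives
$$\mathrm EY^d\le\{\operatorname{tr}N+2(d-1)\|N\|_{op}\}\,\mathrm EY^{d-1}.$$
Given $g$ and $g'$, the form $F'^\top\mathcal T(g)F'$ is of this type, with trace $a^2V$ and norm at most $a^2$. For $2d\le D$, (12) and (14) now yield
$$\begin{aligned}\mathrm E\langle F,F'\rangle^{2d}&=(2d-1)!!\,\mathrm E\{F'^\top\mathcal T(g)F'\}^d\\&\le(2d-1)!!\,a^{2d}\,\mathrm E(V+2d)^d\le(2d-1)!!\,(6\delta^2p)^d .\end{aligned}$$
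Put $\Theta=bF^\top$, so that $\langle\Theta,\Theta'\rangle=\langle b,b'\rangle\langle F,F'\rangle$. Using (9) and $\{(2d-1)!!\}^2\le(2d)!$, we obtain
$$\frac{\mathrm E\langle\Theta,\Theta'\rangle^{2d}}{(2d)!}\le(6\delta^2)^d,\qquad\frac{\mathrm E\langle b,b'\rangle^2\langle\Theta,\Theta'\rangle^{2d}}{(2d)!}\le\frac{2d+1}p(6\delta^2)^d. \tag{15}$$
Odd powers of $\langle\Theta,\Theta'\rangle$ contribute nothing below, by the symmetry $b'\mapsto-b'$.

*Conclusion.* A polynomial of degree at most $D$ satisfies $\mathrm E_\pi\varphi=\mathrm E_0[\varphi\,\mathrm E_\Theta\Lambda_\Theta^{\le D}]$, in the notation of lemma A.2. That lemma and (15) give
$$\mathrm E_0(\mathrm E_\Theta\Lambda_\Theta^{\le D}-1)^2\le\sum_{d\ge1}(6\delta^2)^d\le1.$$
Cauchy–Schwarz proves (7).

Next let $\hat A=\hat f-\mathrm{Id}$ have degree at most $D$, and put $G=\mathrm E_{A,\Theta}[A\Lambda_\Theta^{\le D}]$. Since $0\le\langle A,A'\rangle\le\lambda^2\langle b,b'\rangle^2$, lemma A.2 and (15) give
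$$\mathrm E_0\|G\|^2\le\frac{\lambda^2}p\sum_{d\ge0}(2d+1)(6\delta^2)^d\le\frac{2\lambda^2}p.$$
If $\mathrm E_0\|\hat A\|^2<p\lambda^2/32$, then $|\mathrm E_\pi\langle\hat A,A\rangle|=|\mathrm E_0\langle\hat A,G\rangle|\le\lambda^2/4$. Expanding the square gives $\mathrm E_\pi\|\hat A-A\|^2\ge\lambda^2/2$, which is (8). The last claim follows together with part (a). □

### A.5. Proof of theorem 3.6

*Part (a).* Use the bands of A.4 with $D=1$, but give each selected band its own independent sign vector:
$$A=a\sum_{j=1}^K\psi_{k_j}b_jb_j^\top .$$
The supports are disjoint. Hence $f\in\mathcal F_\infty$, $\sup_\omega\|A(\omega)\|_{op}\le a$, and $\|A\|^2\ge c\delta^2\rho_1$ with $c$ independent of $\delta$.

The covariance of the stacked data is $\mathrm{Id}+\mathcal A$, where $\mathcal A=a\sum_j\mathcal T(\psi_{k_j})\otimes b_jb_j^\top$ and $0\preceq\mathcal A\preceq\mathrm{Id}/2$. By Gaussian integration, the likelihood ratios of two draws have inner product under $\mathrm E_0$ equal to
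$$\det(\mathrm{Id}-\mathcal A\mathcal A')^{-1/2}\le e^{\operatorname{tr}\mathcal A\mathcal A'}=\prod_j\exp\Big(a^2\sum_lc_{k_jk'_l}\langle b_j,b'_l\rangle^2\Big).$$
The inequality holds because $\mathcal A\mathcal A'$ has eigenvalues in $[0,1/4]$.

Given the primed draw, the factors of this product are independent. Given also $k_j$, apply Jensen's inequality with weights $c_{k_jk'_l}/Z_j$, the case $Z_j=0$ being trivial. By (9), the $j$th factor has mean at most
$$(1-2a^2Z_j/p)^{-1/2}\le1+2a^2Z_j/p.$$
By (12) and (13), the product has mean at most $e^{2\delta^2}$. The $\chi^2$ divergence of the mixture from the null is thus at most $e^{2\delta^2}-1$. For small $\delta$ the total variation distance is at most $\alpha$, which proves (a).

*Part (b).* Take $H=\lceil H_1\rceil$ and define
$$U^2=\frac1H\sum_k\|S_k\|_F^2,\qquad N^2=\frac1H\sum_k\|\mathrm ES_k\|_F^2,\qquad v=\mathrm E_0U^2\le\frac{2p^2H}T .$$
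For a large constant $t$, we reject if
$$U>\sqrt v+t/\sqrt T\qquad\text{or}\qquad\operatorname{tr}\hat\Gamma(0)-p>t\sqrt{p/T}.$$

Let $\omega\in\Omega_k$ with $A(\omega)\ne0$. Lemma 3.2, applied to $\operatorname{tr}(MA(\cdot))$ with $M=A(\omega)/\|A(\omega)\|_F$, gives $\|A(\omega)\|_F\le C(\|\mathrm ES_k\|_F+H^{-s})$. Multiply by $\|A(\omega)\|_F$, integrate, and use $\|A(\omega)\|_F\le\operatorname{tr}A(\omega)$ in the second term. We get $\|A\|^2\le C(\|A\|N+H^{-s}\int\operatorname{tr}A\,d\mu)$, and hence
$$\|A\|^2\le C\Big(N^2+H^{-s}\int\operatorname{tr}A\,d\mu\Big). \tag{16}$$

The covariance $\Sigma$ of the stacked data satisfies $\mathrm{Id}\preceq\Sigma\preceq(1+L)\mathrm{Id}$. The trace statistic therefore has mean $\int\operatorname{tr}A\,d\mu$ and variance at most $Cp/T$.

To control $U$, put $B(\omega)=S_k/U$ on $\Omega_k$. A perturbation $\dot X$ with Fourier transform $\dot d$ has $\int|\dot d|^2d\mu=\|\dot X\|_F^2/T$. The derivative of $U$ in this direction is $2\,\mathrm{Re}\int\dot d^*Bd_T\,d\mu$. Consequently
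$$|\nabla U|^2\le\frac4T\int|Bd_T|^2d\mu\le\frac4T\max_k\|S_k+\mathrm{Id}\|_{op}.$$
The maximum has bounded mean by lemma A.1, since $\log H\le p$ and $pH\le2T$. The Gaussian Poincaré inequality, $\mathrm{Var}\,U\le\|\Sigma\|_{op}\mathrm E|\nabla U|^2$, gives $\mathrm{Var}\,U\le C/T$.

Each entry of $S_k$ is, up to a constant, a quadratic form with some symmetric matrix $R$. Its variance $2\operatorname{tr}(R\Sigma R\Sigma)$ is at least its null value $2\operatorname{tr}R^2$. Therefore $\mathrm EU^2\ge N^2+v$, and
$$\mathrm EU\ge\sqrt{N^2+v}-C/\sqrt T,\qquad\mathrm E_0U\le\sqrt v .$$

Chebyshev's inequality bounds the type I error by $\alpha/2$ for large $t$. Given any $t_1$, (3) and (16) show that for large $C_\alpha$ every alternative satisfies
$$N^2\ge t_1p\sqrt H/T\qquad\text{or}\qquad\int\operatorname{tr}A\,d\mu\ge t_1\sqrt{p/T}.$$
For large $t_1$, the first case gives $\mathrm EU\ge\sqrt v+2t/\sqrt T$. In the second case, the mean of the trace statistic is at least twice its threshold. In either case, Chebyshev's inequality bounds the type II error by $\alpha/2$. □

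### A.6. Additional lemmata

*Lemma A.1.* Suppose $\sup_\omega\|f(\omega)\|_{op}\le1+L^2$, as holds on $\mathcal F_q$ and $\mathcal F_\infty$. For every real $T\times T$ matrix $M$ and every level $x\ge p$, with probability at least $1-e^{-x}$,
$$\|XMX^\top-\mathrm EXMX^\top\|_{op}\le C(\sqrt x\,\|M\|_F+x\|M\|_{op}),$$
where $C$ depends only on $L$.

*Proof.* For unit vectors $u,v$, the Gaussian vector $(X^\top u,X^\top v)$ has covariance of norm at most $2(1+L^2)$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), $u^\top XMX^\top v$ deviates from its mean by more than $C(\sqrt t\|M\|_F+t\|M\|_{op})$ with probability at most $2e^{-t}$. Take $t=7x$ and a union bound over two $1/4$-nets of at most $9^p$ points each. The operator norm is at most twice the maximum over these nets. □

*Lemma A.2.* Let $\Lambda_\Theta^{\le D}$ be the projection of $\Lambda_\Theta$, under $\mathrm E_0$, onto the polynomials of degree at most $D$. Then
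$$\mathrm E_0\Lambda_\Theta\Lambda_{\Theta'}=e^{\langle\Theta,\Theta'\rangle},\qquad\mathrm E_0\Lambda_\Theta^{\le D}\Lambda_{\Theta'}^{\le D}=\sum_{d=0}^D\frac{\langle\Theta,\Theta'\rangle^d}{d!}.$$

*Proof.* In the orthonormal Hermite basis, the coefficient of $\Lambda_\Theta$ at multi-index $\beta$ is $\Theta^\beta/\sqrt{\beta!}$. Both identities follow from Parseval's identity and the multinomial theorem; see Kunisky, Wein and Bandeira (2019). □
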